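\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{SVRG with Long Steps for Faster Convex Optimization\\ without Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent can be accelerated on smooth convex problems by changing nothing but its step sizes. Altschuler and Parrilo asked whether this extends to stochastic gradients. We show that it does for the stochastic variance reduced gradient method (SVRG). We keep the SVRG update, with last-iterate snapshots and with no momentum, averaging or added regularization, and fix its step sizes and epoch lengths in advance. For an average of $n$ convex $L$-smooth functions plus a convex regularizer, with condition number $\kappa$, the method then needs $\cO\big(n\log(2n)\,(1+\kappa/n)^{\beta}\log(1/\epsilon)\big)$ component gradients, where $\beta=\log_{1+\sqrt2}2\approx0.786$. The leading term $n^{1-\beta}\kappa^{\beta}$ improves on both the $\kappa$ of standard SVRG and the $n\kappa^{\beta}$ of gradient descent with silver step sizes. Without strong convexity, the same acceleration holds for the objective gap and for the gradient norm. The main step shows that SVRG epochs whose lengths double and then halve satisfy, in expectation and with no error term, the basic inequality of an exact proximal point step.
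\end{abstract}

\section{Introduction}
This paper concerns the composite finite-sum problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d}F(x):=f(x)+r(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where every $f_i$ is convex and $L$-smooth, and $r$ is proper, closed and convex. The smooth case is $r=0$. Work is measured as follows.

\begin{definition}
The \emph{cost} of a method is the number of component gradients $\nabla f_i(x)$ that it evaluates. The method may also call $\prox_{\eta r}(x)=\arg\min_y\{\eta r(y)+\frac12\|y-x\|^2\}$.
\end{definition}

Suppose that $F$ is $\mu$-strongly convex and let $\kappa=L/\mu$. Proximal gradient descent (GD) has cost $\tilde\cO(n\kappa)$.\footnote{$\tilde\cO$ omits logarithmic factors.} SVRG~\cite{jz,xz} and SAGA~\cite{saga} reduce this to $\tilde\cO(n+\kappa)$. Versions that reweight the control variate have also been analyzed~\cite{driggs,morin}, without a better dependence on $\kappa$. Catalyst~\cite{catalyst} and Katyusha~\cite{katyusha} reach $\tilde\cO(n+\sqrt{n\kappa})$, which is optimal up to logarithms~\cite{ws}. They do so by changing the iteration: both add momentum, which is carried by auxiliary sequences.

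For GD such a change is not needed to get some acceleration. Occasional very long steps improve its rate on all smooth convex functions~\cite{ap1,ap2,gsw1}. The silver schedule of Altschuler and Parrilo takes $\tilde\cO(\kappa^\beta)$ iterations, where
\[
\rho=1+\sqrt2,\qquad \beta=\log_\rho2\approx0.7864 .
\]
It extends to proximal GD~\cite{bok} and to the relaxed proximal point method~\cite{wmyz}, and its recursive structure is explained by the concatenation rules of Zhang and Jiang~\cite{zj} and of Grimmer, Shu and Wang~\cite{gsw2}. All of these results assume exact gradients or exact proximal points. The extension to stochastic gradients was raised as an open direction in~\cite{ap1}. Work on inexact gradients covers Chebyshev schedules on quadratics~\cite{fractal}, a two-step stochastic schedule~\cite{bzz}, and a computer-aided study of the sensitivity of long steps to gradient errors~\cite{vg}. We are not aware of an earlier result in which step sizes alone lower the exponent of $\kappa$ for a single-sample stochastic method on general smooth convex problems. This leads to our question: \emph{can SVRG itself, given a suitable schedule, break the $n+\kappa$ bound?}

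There are three obstacles. First, the recursion behind long steps amplifies errors. Each level of our recursion multiplies the useful gradient term by $\rho^2$, but it would multiply an additive error by $1+\rho^2$. Treating the noise as a perturbation therefore loses a polynomial factor. Second, a long step multiplies the gradient at the last iterate. After steps of total length $A$, started at distance $R$ from a solution, the squared gradient norm must be $\cO(R^2/A^2)$. The usual bound $\cO(R^2/A)$ on the objective gap gives only $\cO(LR^2/A)$, which is too large by a factor of $n$ when $A\approx n/L$. Third, the deterministic proofs compare iterates with later iterates, and the noise is correlated with those.

We overcome these obstacles by proving that, over a suitable block of epochs, the noise of SVRG is fully paid for by slack in the convexity inequalities. Our contributions are the following.
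\begin{itemize}
\item We answer the question positively. With a schedule fixed in advance, SVRG solves~\eqref{problem} at cost $\tilde\cO(n+n^{1-\beta}\kappa^\beta)$. The bound is global and non-asymptotic, and it holds for the last iterate. Table~\ref{tab} compares it with earlier rates.
\item We show that a block of SVRG epochs with one constant step size satisfies the inequality of an exact proximal point step, including its gradient term and with the same constants (Theorem~\ref{thm:block}). We then show that silver concatenation is valid for randomized blocks and composite objectives (Theorem~\ref{thm:join}).
\item We obtain accelerated bounds on the objective gap and the gradient norm without strong convexity. A single schedule that depends only on $n$ and $L$ attains all our bounds up to one more logarithm.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Cost of solving~\eqref{problem}, up to logarithmic factors. Here $R$ is the initial distance to the solution set and $\epsilon$ is the target objective gap.}\label{tab}
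\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Momentum & Strongly convex & Convex\\ \hline
GD & no & $n\kappa$ & $nLR^2/\epsilon$\\ \hline
GD with silver steps~\cite{ap1,ap2,bok} & no & $n\kappa^\beta$ & $n(LR^2/\epsilon)^\beta$\\ \hline
SVRG, SVRG++~\cite{jz,xz,ay} & no & $n+\kappa$ & $n+LR^2/\epsilon$\\ \hline
\textbf{SVRG with our schedule} & no & $n+n^{1-\beta}\kappa^\beta$ & $n+n^{1-\beta}(LR^2/\epsilon)^\beta$\\ \hline
Katyusha~\cite{katyusha} & yes & $n+\sqrt{n\kappa}$ & $n+\sqrt{nLR^2/\epsilon}$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
The norm $\|\cdot\|$ is Euclidean, and $L$-smooth means that the gradient is $L$-Lipschitz on $\mathbb{R}^d$. We assume that the set $X^*$ of minimizers of $F$ is nonempty, and write $F^*$ for the minimum. The starting point is $x_0\in\dom r$, and $R=\dist(x_0,X^*)$. We use the notation
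\[
D(u,x)=f(u)-f(x)-\ip{\nabla f(x)}{u-x}\ge0,\qquad G(x)=\dist(0,\partial F(x))^2 .
\]
If $r=0$, then $G(x)=\|\nabla f(x)\|^2$. In general $G$ is finite at every output of $\prox_{\eta r}$.

\begin{definition}\label{def:growth}
$F$ has \emph{$\mu$-quadratic growth} if $F(x)-F^*\ge\frac\mu2\dist(x,X^*)^2$ for all $x$. If $\mu>0$, we put $\kappa=L/\mu$.
\end{definition}
Every $\mu$-strongly convex $F$ has this property. The next definition is the invariant of our analysis.

\begin{definition}\label{def:prim}
Let $A>0$. A randomized procedure that maps an input $x$ to an output $z$ is \emph{$A$-primitive} if, for all fixed $x,u\in\dom r$,
\begin{equation}\label{prim}
\E\Big[A\big(F(z)-F(u)\big)+\frac{A^2}{2}G(z)+\frac12\|z-u\|^2\Big]\le\frac12\|x-u\|^2 .
\end{equation}
\end{definition}
The exact step $z=\prox_{AF}(x)$ satisfies~\eqref{prim}, because $(x-z)/A\in\partial F(z)$. The name is taken from Zhang and Jiang~\cite{zj}, whose primitive schedules for deterministic GD obey a closely related inequality. See also the s-composable schedules of~\cite{gsw2}.

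All random variables in this paper take finitely many values, so integrability is automatic.

\section{SVRG with a combination of short and long steps}
Algorithm~\ref{alg} is proximal SVRG with the last iterate as the snapshot. For $r=0$ it is Option~I of Johnson and Zhang~\cite{jz}. A \emph{schedule} is a list of pairs $(m_j,\eta_j)$ that gives the length and the step size of each epoch. Epoch $j$ costs at most $n+2m_j$. The only vector passed from one epoch to the next is the iterate $x$. The first step of an epoch has $v=\nabla f(x)$, so an epoch of length one is an exact proximal gradient step.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{starting point $x$, schedule $(m_j,\eta_j)_{j=1}^{N}$}
\For{$j=1$ \KwTo $N$}{
$w\gets x$, and compute $\nabla f(w)$\;
\For{$k=1$ \KwTo $m_j$}{
Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past\;
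$v\gets\nabla f_i(x)-\nabla f_i(w)+\nabla f(w)$\;
$x\gets\prox_{\eta_jr}(x-\eta_jv)$\;
}}
\Output{$x$}
\caption{SVRG}\label{alg}
\end{algorithm}

We call a schedule $A$-primitive if Algorithm~\ref{alg} with that schedule is $A$-primitive. The next two subsections construct a primitive schedule from short steps and then lengthen it with long steps. All proofs are in the appendix.

\subsection{Short steps on one-block analysis}
For an integer $J\ge1$, the \emph{block} $\mathcal{B}(J,\eta)$ consists of $2J$ epochs with the common step size $\eta$ and with lengths
\[
1,\ 2,\ 4,\ \dots,\ 2^{J-1},\ 2^{J-1},\ \dots,\ 4,\ 2,\ 1 .
\]
It makes $T=2^{J+1}-2$ steps. The doubling half, as in SVRG++~\cite{ay}, copes with a starting point of large objective value, which a long step may produce. The halving half removes noise from the last iterate before the next long step.

\begin{theorem}\label{thm:block}
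If $0<\eta\le\dfrac{1}{66L(24+\ln T)}$, then $\mathcal{B}(J,\eta)$ is $\eta T$-primitive.
\end{theorem}

The theorem is sharp in the sense that, when $F$ is affine, the block satisfies~\eqref{prim} with equality. In that case SVRG has no noise. The proof makes this quantitative: the variance is bounded by Bregman divergences between iterates, and the same divergences create slack in~\eqref{prim}.

\subsection{Long steps on two-block analysis}
Two copies of a primitive schedule can be joined by one step whose size is proportional to $A$.

\begin{theorem}\label{thm:join}
If a schedule $\cS$ is $A$-primitive, then the schedule $\big(\cS,\ (1,A/\rho),\ \cS\big)$ is $\rho A$-primitive.
\end{theorem}

Thus the cost roughly doubles while $A$ grows by the factor $\rho>2$. This recursion is that of the silver schedule~\cite{ap2,zj,gsw2}. The point of Theorem~\ref{thm:join} is that it needs~\eqref{prim} only in expectation, and only for comparators $u$ that are fixed before the schedule is run.

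\subsection{Convergence analysis on all blocks}
Let $\ell_n=\log_2(2n)$, and let $J\ge1$ be the least integer with $T=2^{J+1}-2\ge n\ell_n$. Define
\begin{equation}\label{schedule}
\eta=\frac{1}{66L(24+\ln T)},\qquad A_K=\rho^K\eta T,\qquad
\cS_0=\mathcal{B}(J,\eta),\qquad \cS_{K+1}=\big(\cS_K,\ (1,A_K/\rho),\ \cS_K\big).
\end{equation}

\begin{theorem}\label{thm:main}
For every $K\ge0$, the schedule $\cS_K$ costs at most $15\cdot2^Kn\ell_n$, and $A_K\ge\rho^Kn/(1716L)$. Its output $z$ satisfies
\[
\E F(z)-F^*\le\frac{R^2}{2A_K},\qquad \E G(z)\le\frac{R^2}{A_K^2}.
\]
If $F$ has $\mu$-quadratic growth with $\mu\ge0$, then also
\[
\E\dist(z,X^*)^2\le\frac{R^2}{1+\mu A_K}.
\]
\end{theorem}

Choosing $K$ gives the complexity bounds.

\begin{corollary}\label{cor:cost}
Algorithm~\ref{alg} achieves each of the following with a schedule fixed in advance.
\begin{enumerate}
\item $\E F(z)-F^*\le\epsilon$, at cost $\cO(n\ell_nM)$ with $M=\big(1+\frac{LR^2}{n\epsilon}\big)^\beta$.
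\item $\E G(z)\le\epsilon^2$, at cost $\cO(n\ell_nM)$ with $M=\big(1+\frac{LR}{n\epsilon}\big)^\beta$.
\item Under $\mu$-quadratic growth with $\mu>0$, and for $\epsilon\le\frac12$, $\E\dist(z,X^*)^2\le\epsilon R^2$, at cost $\cO(n\ell_nM)$ with $M=\big(1+\frac\kappa n\big)^\beta\log_2\frac1\epsilon$.
\end{enumerate}
\end{corollary}

Up to logarithms, the gain over standard SVRG is a factor $(\kappa/n)^{1-\beta}$ when $\kappa\ge n$. In the same range, the gain over GD with silver steps is a factor $n^\beta$.

\subsection{One schedule for all regimes}
The choice of $K$ in Corollary~\ref{cor:cost} depends on $\mu$, or on $R$ and $\epsilon$. The restart pattern of Luby, Sinclair and Zuckerman~\cite{luby} removes this dependence. Put $\cU_0=\cS_0$ and $\cU_{K+1}=(\cU_K,\cU_K,\cS_{K+1})$. Each $\cU_K$ is a prefix of the next, so together they define one infinite schedule that depends only on $n$ and $L$.

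\begin{corollary}\label{cor:universal}
For each item of Corollary~\ref{cor:cost} there is a $K$ such that $\cU_K$ costs $\cO(n\ell_nM\log(2M))$ and the guarantee of that item holds at the end of $\cU_{K'}$ for every $K'\ge K$.
\end{corollary}

\section{Application}
Consider regularized empirical risk minimization with $f_i(x)=\phi_i(\ip{a_i}{x})$, where $\|a_i\|\le1$ and each $\phi_i$ is convex and $1$-smooth. This includes the logistic and Huber losses. No second derivative is required.

With an $\ell_1$ penalty or a convex constraint, SVRG reaches objective gap $\epsilon$ after $\tilde\cO(n+n^{1-\beta}(R^2/\epsilon)^{\beta})$ accesses to examples. With an elastic net penalty whose quadratic part is $\frac\mu2\|x\|^2$, the count is $\tilde\cO(n+n^{1-\beta}\mu^{-\beta})$. For instance, at $\mu=n^{-2}$ the bounds are $\tilde\cO(n^{2.573})$ for GD with silver steps, $\tilde\cO(n^2)$ for standard SVRG, and $\tilde\cO(n^{1.787})$ for SVRG with schedule~\eqref{schedule}.

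If the components have different smoothness constants $L_i>0$, one can sample $i$ with probability $p_i\propto L_i$ and use $f_i/(np_i)$ in place of $f_i$, as in~\cite{xz}. These rescaled functions are smooth with constant $\bar L=\frac1n\sum_iL_i$, and their expectation is $f$. All proofs then hold with $\bar L$ in place of $L$, once the average over $i$ in Lemma~\ref{lem:smooth} is weighted by $p_i$.

\section{Discussion}
We have shown that a predetermined schedule accelerates SVRG polynomially on all convex composite finite sums. Long steps are necessary for this. If every $f_i(x)=\frac\mu2\|x\|^2$ and $r=0$, a step of size $\eta$ multiplies $x$ by $1-\eta\mu$, so steps of size $\cO(1/L)$ need $\Omega(\kappa)$ iterations.

We do not prove a matching lower bound over all schedules, and methods with momentum remain faster. Both of our exponents are nevertheless constrained. For $n=1$, Algorithm~\ref{alg} is GD, so a smaller exponent of $\kappa$ would beat the silver rate for GD itself. Given the exponent $\beta$, the exponent $1-\beta$ of $n$ cannot be lowered by any algorithm. Indeed, a bound $\tilde\cO(n+n^a\kappa^\beta)$ with $a<1-\beta$ would be $\tilde\cO(n)$ at $\kappa=n^{1+c}$ for small $c>0$, which contradicts the $\sqrt{n\kappa}$ lower bound of~\cite{ws}.

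Our guarantees hold at the ends of the schedules, and the objective may be large just after a long step. We have not optimized the constants, and we make no claim about practical speed. It remains open whether the factor $\ell_n$ can be removed.

\appendix
\section{Technical lemmas}
The first lemma is standard. Write $V(x,y)=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2$.

\begin{lemma}\label{lem:smooth}
For all $x,y,y'\in\mathbb{R}^d$,
\[
\|\nabla f(x)-\nabla f(y)\|^2\le V(x,y)\le2LD(x,y),\qquad V(x,y)\le4L\big(D(x,y')+D(y,y')\big).
\]
\end{lemma}
\begin{proof}
A convex $L$-smooth function $\phi$ satisfies $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L(\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y})$~\cite[Theorem~2.1.5]{nesterov}. Averaging over the $f_i$ and using Jensen's inequality gives the first claim. The second follows from $V(x,y)\le2V(x,y')+2V(y,y')$.
\end{proof}

The second lemma says that one short stochastic step is primitive up to its variance.

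\begin{lemma}\label{lem:step}
Fix $x\in\mathbb{R}^d$, $u\in\dom r$ and $0<\eta\le1/(2L)$. Let $v=\nabla f(x)+\xi$ with $\E\xi=0$, and let $x^+=\prox_{\eta r}(x-\eta v)$. Then
\[
\E\Big[\eta\big(F(x^+)-F(u)\big)+\frac{\eta^2}{2}G(x^+)+\frac12\|x^+-u\|^2\Big]+\eta D(u,x)\le\frac12\|x-u\|^2+\eta^2\E\|\xi\|^2 .
\]
\end{lemma}
\begin{proof}
Put $p=(x-x^+)/\eta$ and $e=\nabla f(x^+)-\nabla f(x)$. Then $p-v\in\partial r(x^+)$, and so $p+e-\xi\in\partial F(x^+)$. Add the subgradient inequality $r(u)\ge r(x^+)+\ip{p-v}{u-x^+}$ to the identity
\[
f(u)=f(x^+)+\ip{\nabla f(x)}{u-x^+}+D(u,x)-D(x^+,x).
\]
The result is
\[
F(x^+)-F(u)+D(u,x)+\ip{p}{u-x^+}\le D(x^+,x)+\ip{\xi}{u-x^+}.
\]
We substitute the following three relations:
\begin{gather*}
\eta\ip{p}{u-x^+}=\tfrac12\|x^+-u\|^2-\tfrac12\|x-u\|^2+\tfrac{\eta^2}2\|p\|^2,\qquad
\E\ip{\xi}{u-x^+}=\eta\E\ip{\xi}{p},\\
D(x^+,x)=\ip{e}{x^+-x}-D(x,x^+)\le-\eta\ip ep-\tfrac1{2L}\|e\|^2 .
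\end{gather*}
The last one uses Lemma~\ref{lem:smooth}. After multiplying by $\eta$, we obtain
\begin{align*}
&\E\big[\eta(F(x^+)-F(u))+\tfrac12\|x^+-u\|^2\big]+\eta D(u,x)-\tfrac12\|x-u\|^2\\
&\qquad\le\E\big[-\tfrac{\eta^2}2\|p\|^2-\eta^2\ip{e-\xi}{p}-\tfrac{\eta}{2L}\|e\|^2\big]
=\E\big[-\tfrac{\eta^2}2\|p+e-\xi\|^2+\tfrac{\eta^2}2\|e-\xi\|^2-\tfrac\eta{2L}\|e\|^2\big].
\end{align*}
The claim follows from $\|p+e-\xi\|^2\ge G(x^+)$, $\frac12\|e-\xi\|^2\le\|e\|^2+\|\xi\|^2$ and $\eta^2\le\eta/(2L)$.
\end{proof}

\section{One-Block and Two-Block Analysis}
\subsection{Short steps}
Run $\mathcal{B}(J,\eta)$ with $\eta\le1/(2L)$ from a fixed point. Denote the iterates by $x_0,\dots,x_T$ and the output by $z=x_T$. Step $t$ maps $x_t$ to $x_{t+1}$ using the estimator $v_t$. Let $\mathcal{F}_t$ be generated by the indices drawn before step $t$, so that $\E[v_t\mid\mathcal{F}_t]=\nabla f(x_t)$. Write
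\begin{gather*}
b_t=T-t,\qquad F_t=\E F(x_t),\qquad G_t=\E G(x_t),\qquad\sigma_t^2=\E\|v_t-\nabla f(x_t)\|^2,\\
\bar z_t=\E[z\mid\mathcal{F}_t],\qquad\delta_t^2=\E\|x_t-\bar z_t\|^2 .
\end{gather*}
By convexity, $\bar z_t\in\dom r$ and $\E F(\bar z_t)\le F_T$. For $0\le t\le T-1$, define the real number $\Gamma_t$ by
\begin{equation}\label{gamma}
\frac{\eta^2b_t^2}{2}\,\Gamma_t=\sum_{k=t}^{T-1}\Big[\eta(F_{k+1}-F_T)+\frac{\eta^2}2G_{k+1}-\eta^2\sigma_k^2\Big].
\end{equation}
Let $u\in\dom r$ be $\mathcal{F}_t$-measurable. Applying Lemma~\ref{lem:step} conditionally at steps $t,\dots,T-1$ and summing gives
\begin{equation}\label{suffix}
\eta b_t\big(F_T-\E F(u)\big)+\frac{\eta^2b_t^2}2\Gamma_t+\frac12\E\|z-u\|^2+\eta\sum_{k=t}^{T-1}\E D(u,x_k)\le\frac12\E\|x_t-u\|^2 .
\end{equation}
By~\eqref{suffix} at $t=0$, Theorem~\ref{thm:block} will follow from $\Gamma_0\ge G_T$. The last epoch has length one, so $\sigma_{T-1}=0$ and $\Gamma_{T-1}=G_T$. Our goal is therefore
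\begin{equation}\label{goal}
\Gamma_0\ge\Gamma_{T-1}.
\end{equation}
The analysis is organized around the \emph{excess}
\[
\omega_t=\frac{F_t-F_T}{\eta}-b_t\Gamma_t,\qquad1\le t\le T-1 .
\]
It plays the role that the objective gap has in the usual analysis of SVRG, but it vanishes when $F$ is affine.

\begin{lemma}\label{lem:excess}
For $1\le t\le T-1$,
\begin{gather}
\eta b_t(F_t-F_T)\ge\tfrac12\eta^2b_t^2\Gamma_t+\tfrac12\delta_t^2,\label{ex1}\\
\sum_{k=t}^{T-1}\E D(x_t,x_k)\le\eta b_t\omega_t,\label{ex2}\\
\omega_t\ge0,\qquad G_t\ge\Gamma_t .\label{ex3}
\end{gather}
\end{lemma}
\begin{proof}
Take $u=x_t$ in~\eqref{suffix}. Since $\E\|z-x_t\|^2\ge\delta_t^2$,
\begin{equation}\label{ex0}
\eta b_t(F_t-F_T)\ge\tfrac12\eta^2b_t^2\Gamma_t+\tfrac12\delta_t^2+\eta\sum_{k=t}^{T-1}\E D(x_t,x_k),
\end{equation}
which implies~\eqref{ex1}. Next take $u=\bar z_t$ in~\eqref{suffix}. Since $F_T\ge\E F(\bar z_t)$, we get $\delta_t^2\ge\eta^2b_t^2\Gamma_t$. Inserting this in~\eqref{ex0} proves~\eqref{ex2}, and hence $\omega_t\ge0$. Finally, convexity gives $F(x_t)-F(\bar z_t)\le\sqrt{G(x_t)}\,\|x_t-\bar z_t\|$, so
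\[
\eta b_t(F_t-F_T)\le\eta b_t\,\E\big[F(x_t)-F(\bar z_t)\big]\le\tfrac12\eta^2b_t^2G_t+\tfrac12\delta_t^2 .
\]
Comparing with~\eqref{ex1} gives $G_t\ge\Gamma_t$.
\end{proof}

Each increment of $\Gamma$ splits into a gain from the excess and a loss from the noise.

\begin{lemma}\label{lem:increment}
For $0\le t\le T-2$ we have $\Gamma_t-\Gamma_{t+1}=\alpha_t-\nu_t$, where
\[
\alpha_t:=\frac{2\omega_{t+1}+G_{t+1}-\Gamma_{t+1}}{b_t^2}\ge\frac{2\omega_{t+1}}{b_t^2}\ge0,\qquad\nu_t:=\frac{2\sigma_t^2}{b_t^2}.
\]
\end{lemma}
\begin{proof}
Subtract~\eqref{gamma} at $t+1$ from~\eqref{gamma} at $t$, and use $F_{t+1}-F_T=\eta(\omega_{t+1}+b_{t+1}\Gamma_{t+1})$. This gives
\[
b_t^2\Gamma_t=(b_{t+1}^2+2b_{t+1})\Gamma_{t+1}+2\omega_{t+1}+G_{t+1}-2\sigma_t^2 .
\]
The identity follows because $b_{t+1}^2+2b_{t+1}=b_t^2-1$. The inequalities follow from~\eqref{ex3}.
\end{proof}

The excess also controls the noise.

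\begin{lemma}\label{lem:variance}
If step $t$ uses the snapshot $x_s$, where $1\le s\le t\le T-1$, then
$\sigma_t^2\le4L\eta\big(\frac{b_s}{b_t}\omega_s+\omega_t\big)$.
\end{lemma}
\begin{proof}
A variance is at most the second moment, so $\sigma_t^2\le\E V(x_s,x_t)$. By Lemma~\ref{lem:smooth}, for every $k$,
\[
V(x_s,x_t)\le4L\big(D(x_s,x_k)+D(x_t,x_k)\big).
\]
Average this over the $b_t$ indices $k=t,\dots,T-1$, and apply~\eqref{ex2} at $s$ and at $t$.
\end{proof}

Snapshots are single iterates, so we need to bound one value of $\omega$ by an average of such values. We use the suffix averaging argument of Shamir and Zhang~\cite{sz}. We shift their comparator toward $\bar z_s$, so that the argument loses nothing on affine functions.

\begin{lemma}\label{lem:last}
Let $1\le a\le t\le T-1$, and let $\bar\sigma^2\ge0$ satisfy $\sigma_k^2\le\bar\sigma^2$ for $a\le k<t$. Then
\[
\omega_t\le\frac1{t-a+1}\sum_{k=a}^t\omega_k+b_a\sum_{k=a}^{t-1}(\alpha_k+\nu_k)+\bar\sigma^2\ln T .
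\]
\end{lemma}
\begin{proof}
Let $\Gamma_*=\min_{a\le k\le t}\Gamma_k$. For $a\le k\le t$, put
\[
y_k=\frac{F_k-F_T}{\eta}-b_k\Gamma_*=\omega_k+b_k(\Gamma_k-\Gamma_*).
\]
By Lemma~\ref{lem:increment},
\begin{equation}\label{sandwich}
\omega_k\le y_k\le\omega_k+b_a\sum_{k'=a}^{t-1}(\alpha_{k'}+\nu_{k'}).
\end{equation}

Fix $s$ with $a\le s<t$. Set $l=t-s$, $\theta=l/b_s\in(0,1)$ and $u=(1-\theta)x_s+\theta\bar z_s$. This $u$ is $\mathcal{F}_s$-measurable, and
\[
\E\|x_s-u\|^2=\theta^2\delta_s^2,\qquad\E F(u)\le F_s-\theta(F_s-F_T).
\]
Sum Lemma~\ref{lem:step} over steps $s,\dots,t-1$ and drop the divergences and the final distance. We get
\[
\eta\sum_{k=s+1}^t(F_k-F_s)+\eta l\theta(F_s-F_T)+\frac{\eta^2}2\sum_{k=s+1}^tG_k\le\frac{\theta^2\delta_s^2}{2}+\eta^2l\bar\sigma^2 .
\]
By~\eqref{ex1},
\[
\eta l\theta(F_s-F_T)=\theta^2\eta b_s(F_s-F_T)\ge\tfrac12\eta^2l^2\Gamma_*+\tfrac12\theta^2\delta_s^2,
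\]
and by~\eqref{ex3}, $G_k\ge\Gamma_*$ for $s<k\le t$. Therefore
\begin{equation}\label{suffixavg}
\sum_{k=s+1}^t(y_k-y_s)=\frac1\eta\sum_{k=s+1}^t(F_k-F_s)+\frac{l(l+1)}2\Gamma_*\le l\bar\sigma^2 .
\end{equation}

Let $\bar y_s$ be the average of $y_s,\dots,y_t$. Inequality~\eqref{suffixavg} says that $y_s\ge\bar y_{s+1}-\bar\sigma^2$. Since $(l+1)\bar y_s=y_s+l\bar y_{s+1}$, it follows that $\bar y_{s+1}\le\bar y_s+\bar\sigma^2/(t-s+1)$. Summing over $s=a,\dots,t-1$ gives $y_t=\bar y_t\le\bar y_a+\bar\sigma^2\ln T$. Together with~\eqref{sandwich}, this proves the lemma.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:block}}
\begin{tcolorbox}
\textit{Proof sketch.} Lemmas~\ref{lem:variance} and~\ref{lem:last} bound the loss in an epoch by a small multiple of the gains and losses in that epoch and the previous one. Neighboring epochs have comparable lengths and comparable distances to the end of the block. Summing over epochs then shows that the total loss is at most the total gain.
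\end{tcolorbox}
\begin{proof}
Let epoch $j$ consist of the steps $I_j=\{t_j,\dots,t_j+m_j-1\}$, and put $c_j=b_{t_j}$. The choice of lengths ensures $c_j\ge2m_j-1$. Hence
\begin{equation}\label{geom1}
m_j\le c_j,\qquad c_j/2\le b_t\le c_j\quad(t\in I_j).
\end{equation}
For $j\ge2$ the ratio $q=m_{j-1}/m_j$ lies in $\{\frac12,1,2\}$, and $c_{j-1}=c_j+m_{j-1}\le(1+q)c_j$. Hence
\begin{equation}\label{geom2}
c_{j-1}\le3c_j,\qquad\frac{m_jc_{j-1}^2}{m_{j-1}c_j^2}\le\frac{(1+q)^2}q\le\frac92 .
\end{equation}
Set $\alpha_{T-1}=\nu_{T-1}=0$ and define
\[
s_j=\max_{t\in I_j}\sigma_t^2,\qquad P_j=\sum_{t\in I_j}\alpha_t,\qquad Q_j=\frac{8m_js_j}{c_j^2},\qquad P=\sum_jP_j,\qquad Q=\sum_jQ_j .
\]
By~\eqref{geom1}, $\sum_{t\in I_j}\nu_t\le Q_j$. Lemma~\ref{lem:increment} then gives $\Gamma_0-\Gamma_{T-1}\ge P-Q$. It remains to prove $Q\le P$.

The first epoch has length one, so $Q_1=0$. Let $j\ge2$ and $\Omega_j=\max_{t\in I_j}\omega_t$. Lemma~\ref{lem:variance} and~\eqref{geom1} give
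\begin{equation}\label{sj}
s_j\le12L\eta\,\Omega_j .
\end{equation}
For $t\in I_j$, apply Lemma~\ref{lem:last} with $a=t_{j-1}+1$ and $\bar\sigma^2=s_{j-1}+s_j$. Here $t-a+1\ge m_{j-1}$. For $a\le k\le t$ we have $k-1\in I_{j-1}\cup I_j$, and Lemma~\ref{lem:increment} gives $\omega_k\le\frac12c_{j-1}^2\alpha_{k-1}$. Therefore
\[
\Omega_j\le\frac{c_{j-1}^2}{2m_{j-1}}(P_{j-1}+P_j)+c_{j-1}(P_{j-1}+P_j+Q_{j-1}+Q_j)+(s_{j-1}+s_j)\ln T .
\]
Multiply by $8m_j/c_j^2$ and use~\eqref{geom1}, \eqref{geom2} and~\eqref{sj}:
\[
Q_j\le12L\eta\Big[18(P_{j-1}+P_j)+24(P_{j-1}+P_j+Q_{j-1}+Q_j)+\big(\tfrac92Q_{j-1}+Q_j\big)\ln T\Big].
\]
Summing over $j\ge2$ yields
\[
Q\le12L\eta\Big[84P+\big(48+\tfrac{11}2\ln T\big)Q\Big].
\]
The assumption on $\eta$ is equivalent to $12L\eta\le1/(132+\frac{11}2\ln T)$. So
\[
\big(132+\tfrac{11}2\ln T\big)Q\le84P+\big(48+\tfrac{11}2\ln T\big)Q,
\]
that is, $Q\le P$. This proves~\eqref{goal} and the theorem.
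\end{proof}

\subsection{Long steps}
The following lemma holds for a step of any size.

\begin{lemma}\label{lem:long}
Let $g\in\partial F(y)$, $h>0$, $y'=\prox_{hr}(y-h\nabla f(y))$ and $p=(y-y')/h$. Then $\|p\|\le\|g\|$, and for all $u\in\dom r$,
\begin{equation}\label{long}
h\big(F(y)-F(u)\big)+\tfrac12\|y'-u\|^2\le\tfrac12\|y-u\|^2+h^2\big(\ip gp-\tfrac12\|p\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
We have $g-\nabla f(y)\in\partial r(y)$ and $p-\nabla f(y)\in\partial r(y')$. Monotonicity of $\partial r$ gives $\ip{g-p}p\ge0$, so $\|p\|\le\|g\|$. Adding the three inequalities
\begin{align*}
f(u)&\ge f(y)+\ip{\nabla f(y)}{u-y},\\
r(u)&\ge r(y')+\ip{p-\nabla f(y)}{u-y'},\\
r(y')&\ge r(y)+\ip{g-\nabla f(y)}{y'-y}
\end{align*}
gives $F(u)\ge F(y)+\ip p{u-y}-h\ip{g-p}p$. Multiply this by $h$ and substitute
$h\ip p{u-y}=\frac12\|y'-u\|^2-\frac12\|y-u\|^2-\frac{h^2}2\|p\|^2$.
\end{proof}

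\subsection*{Proof of Theorem~\ref{thm:join}}
\begin{tcolorbox}
\textit{Proof sketch.} We add the inequalities of the two copies of $\cS$ and of the long step. The leftover decrease in $F$ is converted into a gradient term by using the second copy twice more. One comparator is the point before the long step. The other is the conditional mean of the output, which replaces the output itself by Jensen's inequality.
\end{tcolorbox}
\begin{proof}
Let $h=A/\rho=(\sqrt2-1)A$. The first copy of $\cS$ maps $x$ to $y$, the long step maps $y$ to $y'$, and the second copy maps $y'$ to $z$. Let $g$ be the element of $\partial F(y)$ of least norm, and let $p=(y-y')/h$. Write
\[
\Delta=\E[F(y)-F(z)],\qquad G_y=\E G(y)=\E\|g\|^2,\qquad G_z=\E G(z).
\]

Conditionally on $y$, the second copy satisfies~\eqref{prim} for any comparator determined by $y$. The comparator $\bar z=\E[z\mid y]$ and Jensen's inequality give
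\[
\tfrac12A^2G_z\le\tfrac12\E\|y'-\bar z\|^2\le\tfrac12\E\|y'-z\|^2 .
\]
The comparator $y$ gives
\[
-A\Delta+\tfrac12A^2G_z+\tfrac12\E\|z-y\|^2\le\tfrac12h^2\E\|p\|^2 .
\]
Inequality~\eqref{long} holds for all $u$ simultaneously, so we may take $u=z$ in it:
\[
h\Delta+\tfrac12\E\|y'-z\|^2\le\tfrac12\E\|y-z\|^2+h^2\E\big[\ip gp-\tfrac12\|p\|^2\big].
\]
Add these three inequalities and use $\ip gp\le\|g\|^2$. The result is
\begin{equation}\label{convert}
(A-h)\Delta\ge A^2G_z-h^2G_y .
\end{equation}

Now fix $u\in\dom r$. Add~\eqref{prim} for both copies and~\eqref{long}, all with the comparator $u$, and use $\ip gp-\frac12\|p\|^2\le\frac12\|g\|^2$. We obtain
\[
(2A+h)\big(\E F(z)-F(u)\big)+(A+h)\Delta+\frac{A^2-h^2}2G_y+\frac{A^2}2G_z+\frac12\E\|z-u\|^2\le\frac12\|x-u\|^2 .
\]
Since $\rho^2=2\rho+1$ and $h=A/\rho$,
\[
2A+h=\rho A,\qquad A+h=\rho(A-h),\qquad\frac{A^2-h^2}2=\rho h^2,\qquad\rho A^2+\frac{A^2}2=\frac{(\rho A)^2}2 .
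\]
By~\eqref{convert}, $(A+h)\Delta\ge\rho A^2G_z-\rho h^2G_y$. When this is substituted, the terms in $G_y$ cancel, and what remains is~\eqref{prim} with $\rho A$ in place of $A$.
\end{proof}

\section{Convergence Analysis for Convex Objectives}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $1\le\ell_n\le n$. By the minimality of $J$,
\[
n\ell_n\le T\le2n\ell_n+2\le4n\ell_n\le4n^2 .
\]
Hence $J\le\log_2T\le2\ell_n$ and $24+\ln T\le26\ell_n$. It follows that $A_0=\eta T\ge n/(1716L)$. One block costs at most $2Jn+2T\le12n\ell_n$, and one long step costs at most $n+2\le3n\ell_n$. The schedule $\cS_K$ has $2^K$ blocks and $2^K-1$ long steps, which gives the cost bound.

By Theorems~\ref{thm:block} and~\ref{thm:join} and induction, $\cS_K$ is $A_K$-primitive. In~\eqref{prim}, let $u$ be the projection of $x_0$ onto $X^*$. Then
\[
\E\Big[A_K\big(F(z)-F^*\big)+\frac{A_K^2}2G(z)+\frac12\dist(z,X^*)^2\Big]\le\frac{R^2}2 .
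\]
All three terms are nonnegative, which gives the first two bounds. The third follows from Definition~\ref{def:growth}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Given a target $A$, let $k$ be the least nonnegative integer with $A_k\ge A$. If $k\ge1$, then $\rho^{k-1}<A/A_0$, and so $2^k<2(A/A_0)^\beta$. In every case $2^k=\cO((1+LA/n)^\beta)$. For item~1, run $\cS_k$ with $A=R^2/(2\epsilon)$. For item~2, run $\cS_k$ with $A=R/\epsilon$. For item~3, take $A=1/\mu$ and run $\cS_k$ a total of $\lceil\log_2(1/\epsilon)\rceil$ times in succession. By Theorem~\ref{thm:main}, applied conditionally, each run at least halves $\E\dist(\cdot,X^*)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
The schedule $\cU_K$ is a concatenation of $2^{K-k}$ copies of $\cS_k$ for each $0\le k\le K$, and it ends with $\cS_K$. So it costs at most $15(K+1)2^Kn\ell_n$. By Theorem~\ref{thm:main} with $\mu=0$, none of these copies increases $\E\dist(\cdot,X^*)^2$. Let $k$ be as in the previous proof. Items~1 and~2 hold for every $K\ge k$, by Theorem~\ref{thm:main} applied conditionally to the final copy of $\cS_K$. Item~3 holds whenever $2^{K-k}\ge\log_2(1/\epsilon)$, because each copy of $\cS_k$ at least halves $\E\dist(\cdot,X^*)^2$. In each case the least such $K$ satisfies $2^K=\cO(M)$.
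\end{proof}

\end{document}
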